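# FedPoly: A Sublinear-Communication Approach for Federated Prediction Using Random Projection, and Its Near-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based federated learning aims to exchange far fewer than $n$ numbers for a model with $n$ parameters. Existing guarantees rely on additional structure, because describing a general model in Euclidean norm already takes $\Omega(n)$ bits. We show that the model's *predictions* can be obtained with sublinear communication without such structure, and we determine the cost. Suppose the model is $\varphi(H)b$, where the covariance matrix $H$ and the vector $b$ are split among the clients. Let $d$ be the degree needed to approximate $\varphi$ by a polynomial. At fixed accuracy, a random projection method, FedPoly, uses $\widetilde O(n^{1-1/(d+1)})$ bits per client, and every interactive randomized protocol needs $\Omega(n^{1-2/d})$ bits. For ridge regression with condition number $\kappa$ and accuracy $\varepsilon$, the exponent of $n$ is therefore $1-\Theta\big(1/(\sqrt\kappa\log(1/\varepsilon))\big)$. The lower bound comes from a new theorem: following one vector through $k$ rotations of $\mathbb R^N$, held alternately by two parties, takes $\Omega(kN^{1-2/k})$ bits, even when the answer is promised to be near $+1$ or $-1$. For general smooth, strongly convex losses, no sublinear protocol exists.

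## 1. Introduction

Federated learning fits a model to data that remain with their owners. The clients exchange messages through a server, and for large models these messages are often the main cost of training. Random projection is a natural remedy: a client replaces a vector of length $n$ by $m\ll n$ random linear measurements.

FedRP (Najafi et al., 2025) takes this idea unusually far. Its clients draw a new shared projection in every round, and its server never recovers a full-dimensional vector during training. The authors report good accuracy with very small $m$, but do not bound the total communication needed to reach a given accuracy.

Such a bound faces an obstacle. Recovering an arbitrary unit vector to constant Euclidean error takes $\Omega(n)$ bits. That argument does not apply when the model is used only through its predictions. Estimating one inner product $\langle x,w\rangle$ takes a number of bits independent of $n$, provided that someone holds $w$. In federated learning nobody holds $w$, which is defined by the pooled data. This leads to the question studied here: *how much communication is needed to obtain the predictions of a model that is never accurately reconstructed?*

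This paper answers the question for all spectral estimators, including least squares, ridge regression and gradient flow. The answer is governed by one quantity, the approximate degree of the estimator. The contributions are as follows.

1. We give FedPoly, which sends $\widetilde O(n^{1-1/(d+1)})$ bits per client at fixed accuracy. It assumes no sparsity, low rank or similarity between clients, and it does not need to know the test points during training.

2. We prove an $\Omega(kN^{1-2/k})$ lower bound for a chain of $k$ rotations. It holds for arbitrary protocols, with a constant gap and a constant independent of $k$.

3. We deduce that every spectral estimator of approximate degree $d\ge3$ needs $\Omega(n^{1-2/d})$ bits. The exponent saved by FedPoly is thus optimal up to a factor that tends to 2 as $d$ grows.

4. We derive explicit bounds for ridge regression, show that general convex losses admit no such saving, and obtain a nearly tight bound on the classical simulation of $k$-message quantum protocols.

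## 2. Related Work

The communication complexity of convex optimization goes back to Tsitsiklis and Luo (1987). Arjevani and Shamir (2015) studied round complexity, and Vempala et al. (2020) and Ghadiri et al. (2024) studied bit complexity. These works require a full solution, and their communication is at least linear in the dimension.

Sublinear communication is known under additional assumptions. Acharya et al. (2019) treat norm-bounded linear models with identically distributed data. CORE (Yue et al., 2023) compresses gradients with shared random vectors, at a cost controlled by the Hessian trace, which can be of order $n$ in our setting. FedPoly uses the projection and back-projection step of CORE, but with so few measurements that the iterates diverge in norm.

Exponents of the form $1-1/k$ appear in classical simulations of quantum query algorithms (Aaronson and Ambainis, 2018; Bravyi et al., 2021), and our upper bound is a communication analogue of those simulations. Raz (1999) gave an $O(\sqrt N)$ protocol for the vector-in-subspace problem, for which Klartag and Regev (2011) proved an $\Omega(N^{1/3})$ lower bound. Montanaro and Shao (2024a) studied the communication needed to *sample* from a regression solution, a different task from prediction. The same authors related matrix functions to approximate degree in the query model (Montanaro and Shao, 2024b). Our reduction from matrix functions to a chain uses their tridiagonal construction.

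The closest lower bounds are of two kinds. Bansal and Sinha (2021) and Sherstov et al. (2021) obtain $\widetilde\Omega(N^{1-1/k})$ for lifted $k$-fold Forrelation and its variants. The gap in these problems is $2^{-O(k)}$, so in our reduction they support only a short chain at a given accuracy. Arunachalam et al. (2023) obtain $\Omega(\sqrt N)$ with a constant gap for a product of four unitary matrices. They use Fourier analysis and the hypercontractive inequalities of Ellis et al. (2024), which come from a Gaussian coupling and cover degrees up to order $\sqrt N$.

We follow this Fourier approach. The difference is that following a single vector involves only spherical harmonics, and for these we prove a Gaussian comparison at *every* degree. This gives a constant gap together with an exponent tending to one.

## 3. Methodology

Norms are Euclidean for vectors and operator norms for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Implicit constants, as well as $c$ and $n_0$, are absolute.

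### 3.1 Spectral Prediction

**Definition 1** *(Prediction problem).* Let $\varphi:[0,1]\to[-1,1]$ be continuous. Each of $K\ge2$ clients holds a positive semidefinite matrix $H_i\in\mathbb R^{n\times n}$ and a vector $b_i$ with $\|b_i\|\le1$. The sums
$$H=\sum_{i=1}^K H_i,\qquad b=\sum_{i=1}^K b_i$$
satisfy $H\preceq I$ and $\|b\|\le1$. A protocol *predicts with error $\varepsilon$* if, for every input and every unit vector $x$, it estimates $\langle x,\varphi(H)b\rangle$ within $\varepsilon$ with probability at least $2/3$.

Typically $H_i=X_i^\top X_i$ is the covariance matrix of client $i$. The choice $\varphi(t)=\lambda/(t+\lambda)$ corresponds to ridge regression, and $\varphi(t)=e^{-\tau t}$ to gradient flow.

**Definition 2** *(Protocol and cost).* The parties share randomness and may use any number of rounds and any measurable local computation. The output is a function of $x$, the messages and the shared randomness. The *cost* is the worst-case total number of bits sent.

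Our lower bounds hold even if every bit is visible to all parties and $x$ is known in advance.

**Definition 3** *(Approximate degree).* Let
$$E_j(\varphi)=\min_{\deg p\le j}\ \max_{t\in[0,1]}|\varphi(t)-p(t)|,\qquad \deg_\varepsilon(\varphi)=\min\{j:E_j(\varphi)\le\varepsilon\}.$$

### 3.2 FedPoly

Fix a polynomial $p(z)=\sum_{t=0}^d c_tz^t$ and a projection dimension $m\le n$. FedPoly computes compressed versions of $b,Hb,\dots,H^db$ and combines them.

> **Algorithm 1: FedPoly**
>
> Set $s_0=1$. For $t=0,1,\dots,d$:
>
> 1. **Local update.** Client $i$ computes $u_i=b_i$ if $t=0$, and $u_i=H_iv_{t-1}$ otherwise.
> 2. **Projection.** The clients draw a fresh shared matrix $A_t\in\{\pm1\}^{m\times n}$ uniformly. Client $i$ rounds each entry of $A_tu_i$, independently and without bias, to a neighboring multiple of $s_t/\sqrt K$. It sends the resulting integers.
> 3. **Aggregation.** The server adds the integers and broadcasts the sums. Let $\bar z_t$ be their vector, multiplied by $s_t/\sqrt K$.
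> 4. **Back-projection.** Every client sets $v_t=A_t^\top\bar z_t/m$ and $s_{t+1}=\|v_t\|$.
>
> Return $\widehat w=\sum_{t=0}^d c_tv_t$. If some $s_t$ is zero, all later vectors are zero.

**Theorem 3.1 (Accuracy of FedPoly).** *Suppose $|p|\le B$ on $[0,1]$. Each client sends and receives $O((d+1)m\log(nK))$ bits, and every unit vector $x$ satisfies*
$$\mathbb E\,\langle x,\widehat w-p(H)b\rangle^2\le\frac{B^2}{4n}\Big(\frac{180\,n}{m}\Big)^{d+1}.$$
*In particular, the error is at most $\varepsilon$ with probability at least $3/4$ when*
$$m=\Big\lceil180\,n\Big(\frac{B^2}{n\varepsilon^2}\Big)^{1/(d+1)}\Big\rceil\le n.\tag{1}$$

The proof is in Appendix A. Each round can multiply the squared norm of the iterate by a factor of order $n/m$. The added noise is spread over all directions, so a fixed test vector sees only a $1/n$ fraction of it. This factor $1/n$ is shared among the $d+1$ rounds.

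Taking medians over $O(\log(M/\delta))$ independent runs answers any $M$ fixed queries with probability $1-\delta$. Thus $O(\log n)$ runs recover all $n$ coordinates of $p(H)b$ within $\varepsilon$.

### 3.3 A Chain of Rotations: The Lower Bound

**Definition 4** *(Chain problem).* Let $e$ be the first coordinate vector of $\mathbb R^N$, and let $\eta\in(0,1)$. Among orthogonal matrices $U_1,\dots,U_k\in O(N)$, one client holds those with odd index and another holds those with even index. They are promised that
$$T=\langle e,U_k\cdots U_1e\rangle$$
satisfies $|T|\ge1-\eta$, and must output the sign of $T$ with probability at least $2/3$.

**Theorem 3.2 (Chain lower bound).** *Let $k\ge3$ and $r=\lfloor2^{-10}N^{1-2/k}\rfloor\ge1$. For every $\eta\in(0,1)$, every protocol for the chain problem has cost greater than $kr$.*

See Appendix B for the proof. The case $k=3$ recovers the exponent $1/3$ of Klartag and Regev (2011). For $k\ge\log_2N$ the bound is $\Omega(kN)$, so a constant fraction of a bit must be sent per coordinate and per matrix.

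### 3.4 Communication Analysis

The two results combine into the main theorem.

**Theorem 3.3 (Approximate degree determines the exponent).** *Let $\varepsilon\in(0,1)$ and $d=\deg_\varepsilon(\varphi)$.*

*(i) If $n\varepsilon^2\ge4\cdot180^{d+1}$, then FedPoly predicts with error $2\varepsilon$ using*
$$O\big((d+1)\,n\,(n\varepsilon^2)^{-1/(d+1)}\log(nK)\big)$$
*bits per client.*

*(ii) If $d\ge3$ and $n\ge n_0$, then every protocol that predicts with error $\varepsilon$ has cost at least*
$$2^{-15}\,n^{1-2/d}.$$
*This holds even when only two clients have data, and $b$ and $x$ are publicly known coordinate vectors.*

The proof is in Appendix C. Part (ii) places no restriction on the messages. Nonlinear compression, exact local solvers and additional rounds can improve on the exponent saved by FedPoly by at most a factor $2(d+1)/d$.

## 4. Results for Specific Problems

### 4.1 Ridge Regression

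Let client $i$ hold data $(X_i,y_i)$, and let $(X,y)$ be the pooled data. For $\lambda\in(0,1]$, define
$$w^*=\arg\min_w\ \|Xw-y\|^2+\lambda\|w\|^2,\qquad\kappa=1+1/\lambda.$$
We normalize so that $\|X\|$, $\|y\|$ and $\|w^*\|$ are at most 1.

**Corollary 4.1.** *Let $\varepsilon\le1/16$, $n\ge n_0$ and $D=\sqrt\kappa\,\ln(1/\varepsilon)>10$. Consider estimating $\langle x,w^*\rangle$ within $\varepsilon$ for a unit vector $x$.*

*(i) If $D\le c\ln n$, then $O\big(D\,n^{1-1/D}\log(nK)\big)$ bits per client suffice.*

*(ii) Every protocol has cost $\Omega(n^{1-10/D})$.*

The proof is in Appendix D. The quantity $D$ is, up to a constant, the iteration count of accelerated gradient methods. Here it also determines the exponent of the dimension. For fixed $\kappa$ and $\varepsilon$, the communication is polynomially smaller than $n$. Once $D\ge\ln n$, a single coordinate of $w^*$ costs $\Omega(n)$ bits.

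### 4.2 General Convex Losses

The saving depends on the loss being quadratic, and good conditioning alone does not give it.

**Proposition 4.2.** *There is a family of pairs of convex losses on $\mathbb R^n$ whose sum is $1$-strongly convex and $2$-smooth, with minimizer $\|w^*\|\le1$, such that estimating the last coordinate of $w^*$ within $1/20$ costs $\Omega(n)$ bits.*

This is also proved in Appendix D.

### 4.3 Quantum Communication

Take $\eta=1/2$ in the chain problem. The clients can pass back and forth the state
$$\tfrac1{\sqrt2}\big(|0\rangle|e\rangle+|1\rangle|U_l\cdots U_1e\rangle\big).$$
A final Hadamard test gives the sign of $T$ with probability $(1+|T|)/2\ge3/4$. This uses $k-1$ messages of $\lceil\log_2N\rceil+1$ qubits.

By Theorem 3.2, classical protocols need $\Omega(kN^{1-2/k})$ bits. For $k\le c\log N$, the argument of Appendix A with $U_l$ in place of $H$ gives a classical protocol with $O(kN^{1-1/(k-1)}\log N)$ bits.

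An exponent $1-\beta$ therefore requires only $O(\beta^{-1}\log N)$ qubits. The Forrelation-based separations use $2^{O(1/\beta)}\log N$ qubits at bounded error, although their inputs are shorter than ours. At $k=\lceil\log_2N\rceil$, our separation is $O(\log^2N)$ qubits against $\Omega(N\log N)$ bits.

## 5. Conclusion

Random projection makes federated prediction sublinear in the model dimension even when the data have no low-dimensional structure. For every spectral estimator, the achievable exponent is $1-\Theta(1/d)$, where $d$ is its approximate degree, and no other protocol does substantially better.

Several limitations remain. First, the upper and lower bounds on the saved exponent differ by about a factor of two. For the chain with $k=3$, this is the known gap between $N^{1/3}$ and $N^{1/2}$ for the vector-in-subspace problem, which we do not close. Second, the lower bounds are worst-case, and particular data distributions may be easier. Third, our constants are not optimized, and we make no empirical claims. Finally, accuracy is guaranteed for queries chosen independently of the projections, and we have not analyzed privacy.

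## Appendix A. Proof of Theorem 3.1 (Accuracy of FedPoly)

Write $\zeta_0=v_0-b$ and $\zeta_t=v_t-Hv_{t-1}$ for the noise introduced in each round. The first step is to show that no direction receives much of it.

**Lemma A.1.** *Conditionally on the earlier rounds, $\zeta_t$ has mean zero and covariance at most $(4s_t^2/m)I$.*

*Proof.* Let $u=\sum_iu_i$, so that $\|u\|\le s_t$. If $a_1,\dots,a_m$ are the rows of $A_t$, then
$$v_t=\frac1m\sum_{l=1}^m a_l\big(\langle a_l,u\rangle+\xi_l\big),$$
where $\xi_l$ is the total rounding error in entry $l$. Given $A_t$, this error has mean zero and variance at most $K\cdot s_t^2/(4K)=s_t^2/4$.

The $m$ summands are independent, each with mean $u$. For a random sign vector $a$ we have $\mathbb E\langle a,y\rangle^4\le3\|y\|^4$. By Cauchy–Schwarz, every fixed $y$ therefore satisfies
$$\operatorname{Var}\langle y,v_t\rangle\le\frac1m\Big(3\|y\|^2\|u\|^2+\tfrac14\|y\|^2s_t^2\Big)\le\frac{4s_t^2}{m}\|y\|^2.\qquad\square$$

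*Proof of Theorem 3.1.* Since $0\preceq H_i\preceq I$, we have $\|u_i\|\le s_t$. Each integer sent by a client is thus at most $\sqrt{nK}+1$ in absolute value. This gives the stated bit count in both directions.

By Lemma A.1 and $m\le n$,
$$\mathbb Es_{t+1}^2\le(1+4n/m)\,\mathbb Es_t^2,\qquad\text{so}\qquad\mathbb Es_t^2\le(5n/m)^t.$$
Unrolling the recursion gives
$$\widehat w-p(H)b=\sum_{t=0}^dp_t(H)\zeta_t,\qquad p_t(z)=\sum_{j=t}^dc_jz^{j-t}.$$
Put $L=\sum_j|c_j|$, so that $\|p_t(H)\|\le L$. The $\zeta_t$ are martingale differences, and hence
$$\mathbb E\langle x,\widehat w-p(H)b\rangle^2\le\frac{4L^2}{m}\sum_{t=0}^d\Big(\frac{5n}m\Big)^t\le\frac{L^2}{n}\Big(\frac{5n}m\Big)^{d+1}.$$

It remains to bound $L$. Expand $p(z)=\sum_{j\le d}\alpha_j\mathsf T_j(2z-1)$ in Chebyshev polynomials. Then $|\alpha_j|\le2B$. The coefficients of $\mathsf T_j(2z-1)$ alternate in sign, so their absolute values sum to $\mathsf T_j(3)\le6^j$. It follows that $L\le B\,6^{d+1}/2$, which proves the second-moment bound.

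With the choice (1), this bound is at most $\varepsilon^2/4$. Chebyshev's inequality completes the proof. $\square$

## Appendix B. Proof of Theorem 3.2 (Chain Lower Bound)

We use standard facts about spherical harmonics for $N\ge3$ (Stein and Weiss, 1971, Chapter IV).

Let $\mathcal H_j\subset(\mathbb R^N)^{\otimes j}$ be the space of symmetric traceless tensors, and let $\rho_j(U)$ be the restriction of $U^{\otimes j}$ to it. This representation of $O(N)$ is irreducible, also over $\mathbb C$. For $j\ge1$ its dimension satisfies
$$\binom{N+j-2}{j}\le N_j\le N^j.\tag{2}$$
Under Haar measure, the entries of $\rho_j(U)$ are orthogonal and have second moment $1/N_j$.

There is an orthonormal basis of $\mathcal H_j$ in which
$$\rho_j(U)_{11}=P_j(\langle e,Ue\rangle).$$
Here $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. It has the parity of $j$ and satisfies $|P_j|\le1$ on $[-1,1]$. If $T$ is a coordinate of a uniform point on the sphere, every square-integrable function of $T$ has the $L^2$ expansion
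$$\psi(T)=\sum_{j\ge0}\widehat\psi_jN_jP_j(T),\qquad\widehat\psi_j=\mathbb E[\psi(T)P_j(T)].\tag{3}$$

We also use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $F$ of degree at most $h$ in independent standard Gaussians satisfies $\|F\|_q\le(q-1)^{h/2}\|F\|_2$ for $q\ge2$.

The main lemma transfers this inequality to $\rho_j$, with no restriction on $j$.

**Lemma B.1 (Moment bound at every degree).** *Let $U_1,\dots,U_\ell$ be independent Haar matrices, and let $M\in(\mathcal H_j\otimes\mathcal H_j)^{\otimes\ell}$ have $\|M\|_F=1$. Define*
$$F_M=\big\langle M,\rho_j(U_1)\otimes\dots\otimes\rho_j(U_\ell)\big\rangle.$$
*For all $j\ge1$ and $q\ge2$,*
$$\|F_M\|_2=N_j^{-\ell/2},\qquad\|F_M\|_q\le(3qj/N)^{j\ell/2}.$$

*Proof.* The identity follows from the orthogonality of matrix entries. We prove the inequality in three steps.

*Step 1: a Gaussian lift.* Let $G$ be an $N\times N$ standard Gaussian matrix, with polar decomposition $G=US$ and $S=(G^\top G)^{1/2}$. Then $U$ is Haar and independent of $S$, and the law of $S$ is invariant under orthogonal conjugation.

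Let $\Pi$ be the orthogonal projection onto $\mathcal H_j$. The operator $\Pi\,\mathbb E[S^{\otimes j}]\,\Pi$ commutes with $\rho_j$, so by Schur's lemma it is a scalar $\sigma_j$ on $\mathcal H_j$. Since $\Pi$ commutes with $U^{\otimes j}$,
$$\mathbb E\big[\Pi G^{\otimes j}\Pi\mid U\big]=\sigma_j\,\rho_j(U).\tag{4}$$

*Step 2: the scalar is large.* Let $z=(e_1+ie_2)/\sqrt2$. Because $z^\top z=0$, the tensor $z^{\otimes j}$ is a unit vector in the complexification of $\mathcal H_j$. Moreover, $z^*Sz=(S_{11}+S_{22})/2\ge0$. Jensen's inequality gives
$$\sigma_j=\mathbb E(z^*Sz)^j\ge\big(\mathbb E\operatorname{tr}S/N\big)^j.$$
We have $\mathbb E\operatorname{tr}S^2=N^2$ and $\mathbb E\operatorname{tr}S^4=N^2(2N+1)$. Hölder's inequality, applied to the eigenvalues, gives
$$\mathbb E\operatorname{tr}S\ge\frac{(\mathbb E\operatorname{tr}S^2)^{3/2}}{(\mathbb E\operatorname{tr}S^4)^{1/2}}=\frac{N^2}{\sqrt{2N+1}}.$$
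Consequently $\sigma_j\ge(N/3)^{j/2}$.

*Step 3: hypercontractivity.* Take independent Gaussian matrices $G_1,\dots,G_\ell$ with polar factors $U_1,\dots,U_\ell$, and set
$$\widetilde F=\big\langle M,G_1^{\otimes j}\otimes\dots\otimes G_\ell^{\otimes j}\big\rangle.$$
By (4), $F_M=\sigma_j^{-\ell}\,\mathbb E[\widetilde F\mid U_1,\dots,U_\ell]$.

An element $M'$ of $\mathcal H_j\otimes\mathcal H_j$ is also symmetric and traceless when viewed as an order-$j$ tensor over $\mathbb R^{N\times N}$. Indeed, contracting two matrix indices contracts two row indices, which gives zero. In Wick's formula for $\mathbb E\langle M',G^{\otimes j}\rangle^2$, only the $j!$ pairings between the two copies survive, and each contributes $\|M'\|_F^2$. Expanding $M$ in a product orthonormal basis now gives $\|\widetilde F\|_2^2=(j!)^\ell$.

Conditional expectation contracts $L^q$, and $\widetilde F$ has degree $j\ell$. Therefore
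$$\|F_M\|_q\le\sigma_j^{-\ell}(q-1)^{j\ell/2}(j!)^{\ell/2}\le(3qj/N)^{j\ell/2}.\qquad\square$$

Let $\mu$ be Haar measure on $O(N)^k$. The next lemma bounds the correlation between a protocol and each term of (3).

**Lemma B.2 (Correlation with a protocol).** *Let $g\in\{\pm1\}$ be the output of a deterministic protocol of cost at most $C$. For $j\ge1$ and $q\ge2$,*
$$|\mathbb E_\mu[gP_j(T)]|\le2^{C/q}(3qj/N)^{jk/2},\qquad|\mathbb E_\mu[gP_j(T)]|\le2^{C/2}N_j^{-k/2}.$$

*Proof.* The protocol partitions the inputs into at most $2^C$ sets $R=\mathcal A\times\mathcal B$ on which $g$ is constant. Here $\mathcal A$ constrains the odd matrices and $\mathcal B$ the even ones.

With $a_0=a_k=1$, multiplicativity of $\rho_j$ gives
$$P_j(T)=\sum_{a_1,\dots,a_{k-1}}\ \prod_{l=1}^k\rho_j(U_l)_{a_la_{l-1}}.$$
Define
$$\widehat{\mathcal A}=\mathbb E\Big[1_{\mathcal A}\bigotimes_{l\text{ odd}}\rho_j(U_l)\Big],\qquad\widehat{\mathcal B}=\mathbb E\Big[1_{\mathcal B}\bigotimes_{l\text{ even}}\rho_j(U_l)\Big].$$
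Each summation index occurs in exactly one odd factor and one even factor. Distinct index tuples thus select distinct entries of $\widehat{\mathcal A}$, and also distinct entries of $\widehat{\mathcal B}$. By independence and Cauchy–Schwarz,
$$|\mathbb E_\mu[1_RP_j(T)]|\le\|\widehat{\mathcal A}\|_F\,\|\widehat{\mathcal B}\|_F.$$
By duality and Hölder's inequality,
$$\|\widehat{\mathcal A}\|_F=\sup_{\|M\|_F=1}\mathbb E[1_{\mathcal A}F_M]\le\Pr(\mathcal A)^{1-1/q}\sup_{\|M\|_F=1}\|F_M\|_q,$$
and likewise for $\mathcal B$. The two clients hold $k$ matrices in total, so Lemma B.1 gives
$$|\mathbb E_\mu[1_RP_j(T)]|\le\mu(R)^{1-1/q}(3qj/N)^{jk/2}.$$
For $q=2$, the last factor may be replaced by $N_j^{-k/2}$. Finally, concavity gives $\sum_R\mu(R)^{1-1/q}\le2^{C/q}$. $\square$

*Proof of Theorem 3.2.* Suppose a protocol has cost $C\le kr$. Note that $N\ge1024r$.

Under $\mu$, the vector $U_k\cdots U_1e$ is uniform on the sphere. Let $\psi$ be the indicator of $[1-\eta,1]$, normalized so that $\mathbb E_\mu\psi(T)=1$. Then $|\widehat\psi_j|\le1$ for all $j$. Let $\nu_\pm$ be the distributions with densities $\psi(\pm T)$ relative to $\mu$. Both satisfy the promise.

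Fixing the randomness of the protocol gives a deterministic output $g$ with $\mathbb E_{\nu_+}g-\mathbb E_{\nu_-}g\ge2/3$. On the other hand, (3) gives
$$\mathbb E_{\nu_+}g-\mathbb E_{\nu_-}g\le2\sum_{j\ge1}N_j\,|\mathbb E_\mu[gP_j(T)]|.\tag{5}$$

*Low degrees: $j\le r$.* Apply the first bound of Lemma B.2 with $q=2r/j\ge2$. Then $2^{C/q}\le2^{jk/2}$. Using $N_j\le N^j$, the $j$th term of the sum is at most $\theta^j$, where
$$\theta=N(12r/N)^{k/2}\le(12/1024)^{k/2}<1/500.$$
These terms sum to less than $1/499$.

*High degrees: $j=r+i$ with $i\ge1$.* Put $\beta_j=\binom{N+j-2}{j}$. We have $\beta_r\ge((N-1)/r)^r\ge512^r$. For $h\ge1$,
$$\frac{\beta_{r+h}}{\beta_{r+h-1}}=1+\frac{N-2}{r+h}\ge1+\frac{15}h\ge\Big(1+\frac1h\Big)^4.$$
By (2), it follows that $N_{r+i}\ge512^r(i+1)^4$. The second bound of Lemma B.2 shows that these terms sum to at most
$$2^{kr/2}\sum_{i\ge1}N_{r+i}^{-(k-2)/2}\le2^{kr/2}\,512^{-r(k-2)/2}\sum_{i\ge1}(i+1)^{-2}\le2^{-kr}\le\frac18.$$
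Here we used $k-2\ge\max\{1,k/3\}$.

The right side of (5) is therefore less than $2(1/499+1/8)<2/3$, a contradiction. $\square$

## Appendix C. Proof of Theorem 3.3 (Approximate Degree)

The following lemma turns an obstruction to polynomial approximation into a weighted path. Its first assertion is the construction of Montanaro and Shao (2024b), and we include a proof.

**Lemma C.1.** *Let $k\ge1$ and $E_{k-1}(\varphi)>0$. There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,k$, such that*
$$0\preceq J\preceq I,\qquad|\varphi(J)_{k0}|=E_{k-1}(\varphi).$$
*Moreover, $J=\sum_{l=1}^kJ_l$, where $J_l$ is positive semidefinite and supported on the rows and columns $l-1,l$.*

*Proof.* By Chebyshev's alternation theorem, there are points $t_0<\dots<t_k$ in $[0,1]$ at which the error of the best approximation of degree at most $k-1$ takes the values $\pm E_{k-1}(\varphi)$ with alternating signs.

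Let $h_i$ be proportional to $1/\prod_{j\ne i}(t_i-t_j)$, with $\sum_i|h_i|=1$. These weights alternate in sign and annihilate all polynomials of degree less than $k$. Hence
$$\Big|\sum_ih_i\varphi(t_i)\Big|=E_{k-1}(\varphi).$$

Let $\pi_0=1,\pi_1,\dots,\pi_k$ be the orthonormal polynomials of the probability measure $\sum_i|h_i|\delta_{t_i}$. Let $J$ represent multiplication by $t$ in this basis. It is symmetric and tridiagonal, with eigenvalues $t_i$.

The function $t_i\mapsto\operatorname{sign}h_i$ has norm one and is orthogonal to $\pi_0,\dots,\pi_{k-1}$, so it equals $\pm\pi_k$. Therefore
$$\varphi(J)_{k0}=\sum_i|h_i|\,\varphi(t_i)\,\pi_k(t_i)=\pm\sum_ih_i\varphi(t_i).$$

For $\tau>0$, the Cholesky factor of $J+\tau I$ is bidiagonal. Letting $\tau\to0$ along a convergent subsequence gives $J=Q^\top Q$ with $Q$ upper bidiagonal. Take $J_l$ to be the outer product of row $l-1$ of $Q$ with itself, and add the outer product of the last row to $J_k$. $\square$

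*Proof of Theorem 3.3.* For (i), apply Theorem 3.1 to a polynomial of degree at most $d$ that is within $\varepsilon$ of $\varphi$, with $B=2$. The hypothesis ensures that $m\le n$ in (1).

For (ii), put
$$k=\min\{d,\lceil\log_2n\rceil\},\qquad N=\lfloor n/(k+1)\rfloor.$$
For $n\ge n_0$ we have $k\ge3$ and $N\ge2^{30}$. Since $k\le d$, we also have $E_{k-1}(\varphi)>\varepsilon$. Choose $\eta\in(0,1)$ with $(1-\eta)E_{k-1}(\varphi)>\varepsilon$, and take $J$ from Lemma C.1.

Given an instance of the chain problem, define the orthogonal block-diagonal matrix
$$V=\operatorname{diag}(I,\ U_1,\ U_2U_1,\ \dots,\ U_k\cdots U_1).$$
The matrix $V(J_l\otimes I)V^\top$ is positive semidefinite. Its diagonal blocks are known multiples of $I$, and its two off-diagonal blocks are known multiples of $U_l$ and $U_l^\top$. It therefore depends only on $U_l$. The two clients can form, without communication,
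$$H_1=\sum_{l\text{ odd}}V(J_l\otimes I)V^\top,\qquad H_2=\sum_{l\text{ even}}V(J_l\otimes I)V^\top.$$
Their sum is $H=V(J\otimes I)V^\top\preceq I$.

Let $b=b_1$ equal $e$ in block $0$, and let $x$ equal $e$ in block $k$, both vanishing elsewhere. Set all other inputs to zero and pad with zeros to dimension $n$. Then
$$\langle x,\varphi(H)b\rangle=\varphi(J)_{k0}\,T.$$
The factor $\varphi(J)_{k0}$ is known, and the product exceeds $\varepsilon$ in absolute value. A prediction with error $\varepsilon$ therefore determines the sign of $T$.

By Theorem 3.2 and $N\ge n/(2(k+1))$, the cost exceeds
$$k\,2^{-11}N^{1-2/k}\ge2^{-13}n^{1-2/k}.$$
If $k=d$, this proves the claim. Otherwise $n^{-2/k}\ge1/4$, and the cost is at least $2^{-15}n$. $\square$

## Appendix D. Proofs of Corollary 4.1 and Proposition 4.2

*Proof of Corollary 4.1.* Put
$$a=1+2\lambda,\qquad\gamma=a-\sqrt{a^2-1}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
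Since $\kappa\ge2$, we have $2/\sqrt\kappa\le\ln(1/\gamma)\le2.5/\sqrt\kappa$.

*Upper bound.* The matrices $H_i=X_i^\top X_i$ and vectors $b_i=X_i^\top y_i$ satisfy Definition 1, and $b=(H+\lambda I)w^*$. Let $d+1=\lceil\frac12\sqrt\kappa\ln(4/\varepsilon)\rceil$, which is at most $D$. Define
$$\omega(t)=\frac{\mathsf T_{d+1}(1-2t)}{\mathsf T_{d+1}(a)},\qquad p(t)=\frac{1-\omega(t)}{t+\lambda}.$$
Because $\omega(-\lambda)=1$, the function $p$ is a polynomial of degree $d$. On $[0,1]$ we have $|\omega|\le2\gamma^{d+1}\le\varepsilon/2$ and $|p|\le2\kappa$. Thus
$$\|p(H)b-w^*\|=\|\omega(H)w^*\|\le\varepsilon/2.$$
Apply (1) with $B=2\kappa$ and error $\varepsilon/2$. The factor
$$(4\kappa/\varepsilon)^{2/(d+1)}\le\exp\big(4(1+\ln\kappa)/\sqrt\kappa\big)$$
is bounded by an absolute constant. Hence $m=O(n^{1-1/D})$, which is at most $n$ when $D\le c\ln n$.

*Lower bound.* Let $\varphi(t)=\lambda/(t+\lambda)$. Chebyshev's formula states that the best degree-$j$ approximation of $1/(a-s)$ on $[-1,1]$ has error $\gamma^j/(a^2-1)$ (Meinardus, 1967). Substituting $s=1-2t$ gives
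$$E_j(\varphi)=\frac{\gamma^j}{2(1+\lambda)}\ge\frac{\gamma^j}4.$$
It follows that
$$\deg_\varepsilon(\varphi)\ge\frac{\sqrt\kappa}{2.5}\ln\frac1{4\varepsilon}\ge\frac D5>2.$$
Take the instances $H_1,H_2,b,x$ of Appendix C, and set $X_i=H_i^{1/2}$ and $y_i=X_ib$. The clients can form these because $b$ is public. Then $\|X\|\le1$, $\|y\|\le1$, and $w^*=b-\varphi(H)b$ has norm at most one. Since $x\perp b$, we have $\langle x,w^*\rangle=-\langle x,\varphi(H)b\rangle$. The bound of Theorem 3.3(ii) therefore applies. $\square$

*Proof of Proposition 4.2.* By a standard packing bound, there are unit vectors $u_\alpha\in\mathbb R^{n-1}$, indexed by $\alpha\in\{0,1\}^h$ with $h=\Omega(n)$, whose pairwise inner products are at most $1/8$.

Client 1 holds $\alpha$ and client 2 holds $\beta\in\{0,1\}^h$. Define
$$v=(u_\alpha,0),\qquad\mathcal C=\operatorname{conv}\big(\{0\}\cup\{(u_{\alpha'},1):\langle\alpha',\beta\rangle\text{ is odd}\}\big),$$
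and give the clients the losses
$$f_1(w)=\tfrac12\|w-v\|^2,\qquad f_2(w)=\tfrac12\operatorname{dist}(w,\mathcal C)^2.$$
Their sum is $1$-strongly convex and $2$-smooth. Its minimizer is the midpoint of $v$ and the projection of $v$ onto $\mathcal C$, and has norm at most one.

Write this projection as $(\tau z,\tau)$, where $\tau\in[0,1]$ and $z$ is a convex combination of the selected vectors. It minimizes $\|u_\alpha-\tau z\|^2+\tau^2$.

If $\langle\alpha,\beta\rangle$ is odd, this expression is at least $(1-\tau)^2+\tau^2$, and the value $1/2$ is attained. Hence $\tau=1/2$.

If $\langle\alpha,\beta\rangle$ is even, the expression is at least $1-\tau/4+\tau^2$, while its minimum is at most $1$. Hence $\tau\le1/4$.

The last coordinate of $w^*$ is $\tau/2$, so an estimate within $1/20$ determines $\langle\alpha,\beta\rangle$ modulo 2. Computing this with bounded error requires $\Omega(h)$ bits (Chor and Goldreich, 1988). $\square$
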